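\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{exmp}{Example}
\newtheorem{cor}{Corollary}

\newcommand{\Sup}{\mathbf{Sup}}
\newcommand{\Def}{\mathbf{Def}}
\newcommand{\Acc}{\mathbf{Acc}}
\newcommand{\body}{\operatorname{body}}

\title{Whether Some Continuous t-Norm Rules Out Circular Support Is Highly Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each continuous t-norm induces a fuzzy semantics for evidential argumentation, and the choice of t-norm determines whether an argument with only circular support can receive a positive value. We ask whether this choice can be made effectively. All frameworks are finite, and negation is $1-x$. We prove that it is $\Sigma^1_1$-complete to decide whether some continuous t-norm gives a framework a unique model. It is also $\Sigma^1_1$-complete to decide whether, for some zero-divisor-free continuous t-norm, the ternarised models are exactly the extension-based complete labellings. Deciding whether a given adjacent complete labelling is realised under every such t-norm is $\Pi^1_1$-complete. The three problems therefore lie outside the arithmetical hierarchy. They are hard already for frameworks with two adjacent complete labellings, and the first and third are hard for Dung frameworks. Deciding whether some continuous t-norm gives an argument a skeptical value above $\frac12$ is $\Sigma^0_1$-complete, and remains so for t-norms with rational piecewise linear generators. The proofs use a one-variable formula that checks inequalities and also checks, inductively, its own ability to do so.
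\end{abstract}

\section{Introduction}

Dung's frameworks \cite{dung} evaluate arguments through attacks alone. Evidential argumentation \cite{oren,cayrol} adds the requirement that an accepted argument be traceable to prima-facie evidence. Tang \cite{tang} combined this requirement with collective and higher-order interactions in the Evidential-Based Higher-Order Set Argumentation Framework (EHSAF), and gave it two three-valued semantics. \emph{Extension-based complete labellings} reject an argument whose only support is circular. \emph{Adjacent complete labellings} may also accept it or leave it undecided.

A second line of work, the equational approach of Gabbay \cite{gabbay}, reads a framework as a system of equations over $[0,1]$. Tang, Wu and Zhou \cite{twz} derive such systems from fuzzy logics, so that each continuous t-norm yields a semantics. For EHSAFs, the two lines meet in the ternarisation theorems of \cite{tang}. If the t-norm has no zero divisors, then replacing every intermediate value of a model by $\frac12$ gives an adjacent complete labelling. The G\"odel t-norm realises all adjacent complete labellings in this way. Other t-norms, such as Product, may realise only some.

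The t-norm thus acts as a filter on labellings, and a user has to choose one. Given a framework, can we choose a t-norm that removes the circular labellings and keeps the evidence-based ones? Can we choose one under which the equations have a single solution? Which labellings survive whatever we choose?

There are reasons to expect algorithms for these questions. The framework is finite. For a fixed semialgebraic t-norm, uniqueness and realisability are decidable \cite{tarski}. The propositional logic of all continuous t-norms, without an added involution, is coNP-complete \cite{bhmv}. We show that all three questions are nevertheless undecidable, and as hard as their definitions permit. Negation is the standard one throughout. Our contributions are the following.
\begin{enumerate}
\item We turn finitely many disjunctions of strict inequalities into one fixed-point equation in one variable. Under every continuous t-norm, if zero is the only solution, then the disjunctions hold along an infinite sequence of powers of $\frac12$. A converse holds for a class of strict t-norms (Sections~\ref{sec:terms} and~\ref{sec:cert}).
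\item We prove that the first two questions are $\Sigma^1_1$-complete and the third is $\Pi^1_1$-complete. Here t-norms are continuous, and also zero-divisor-free in the two questions about labellings. Hardness holds for frameworks with exactly two adjacent complete labellings (Section~\ref{sec:main}).
\item We prove that skeptical acceptance above $\frac12$ under some continuous t-norm is $\Sigma^0_1$-complete. This persists for finitely described t-norms and with a constant gap in the values (Section~\ref{sec:sk}).
\item We transfer the results on uniqueness, surviving labellings and skeptical acceptance to Dung frameworks. In particular, some Dung framework has a unique model under a strict t-norm, but under no computable continuous t-norm (Section~\ref{sec:cons}).
\end{enumerate}

The main difficulty is that the equations offer no way to compare two quantities. They contain no subtraction or implication, and each one merely defines a variable. A formula can be made to act as a comparator under a specially designed t-norm, but the reduction must also be correct for all other t-norms. We let the comparator, at each power of $\frac12$ in the sequence, check an inequality which guarantees that it can be trusted at the next one. De Morgan duality starts this induction.

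Section~\ref{sec:pre} fixes the definitions. Sections~\ref{sec:terms}--\ref{sec:undec} contain the proofs, Section~\ref{sec:rel} compares the results with earlier work, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

\subsection{Syntax and Semantics of EHSAFs}

We follow \cite{tang}, but omit its auxiliary elements, whose values are constant.

\begin{defn}[EHSAF \cite{tang}]
An EHSAF $\mathcal F$ consists of a finite set $\mathbf U$ of arguments, attacks and supports, and a set $\mathbf P\subseteq\mathbf U$ of \emph{prima-facie} elements. Each attack or support $\alpha$ has a non-empty source contained in $\mathbf U$ and a target in $\mathbf U$. We write $\body(\alpha)$ for the source together with $\alpha$ itself.
\end{defn}

A \emph{Dung framework} is the case in which there are no supports, all elements are prima facie, and each attack goes from one argument to one argument.

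A \emph{t-norm} $\otimes$ is a commutative, associative, non-decreasing operation on $[0,1]$ with unit $1$. It is \emph{zero-divisor-free} if $v\otimes v'>0$ for all $v,v'>0$. It is \emph{strict} if it is continuous and strictly increasing in each argument on $(0,1]^2$. Strict t-norms are zero-divisor-free. They are exactly the operations $\theta^{-1}(\theta(v)\theta(v'))$, where the \emph{generator} $\theta$ is an increasing homeomorphism of $[0,1]$ \cite{kmp}.

\begin{defn}[Models and Adjacent Complete Labellings \cite{tang}]
Let $\otimes$ be a continuous t-norm. For $\|\cdot\|:\mathbf U\to[0,1]$ put $[\alpha]=\bigotimes_{b\in\body(\alpha)}\|b\|$. The assignment is a \emph{model} of $\mathcal F$ under $\otimes$ if every $\beta\in\mathbf U$ satisfies
\[
\|\beta\|=s_\beta\otimes\bigotimes_{\alpha\text{ attacks }\beta}(1-[\alpha]),
\]
where $s_\beta=1$ for $\beta\in\mathbf P$, and $s_\beta=1-\bigotimes_{\alpha\text{ supports }\beta}(1-[\alpha])$ otherwise. The \emph{skeptical value} of an element is its minimum value over all models. The \emph{adjacent complete labellings} are the models under the G\"odel t-norm $\min$ that take values in $\{0,\frac12,1\}$.
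\end{defn}

\begin{defn}[Extension-Based Complete Labellings \cite{tang}]
Let $S\subseteq\mathbf U$.
\begin{itemize}
\item $\Sup(S)$ is the least set $Z\supseteq\mathbf P$ that contains the target of every support with body in $S\cap Z$.
\item $\Def_a(S)$ is the set of targets of attacks with body in $S$, and
\[
\Def(S)=\Def_a(S)\cup\bigl(\mathbf U\setminus\Sup(\mathbf U\setminus\Def_a(S))\bigr).
\]
\item $\Acc(S)$ is the set of $\beta\in\Sup(S)$ such that the body of every attack on $\beta$ meets $\Def(S)$.
\end{itemize}
If $E=\Acc(E)$ and $E\cap\Def(E)=\varnothing$, then the labelling that is $1$ on $E$, $0$ on $\Def(E)$ and $\frac12$ elsewhere is an \emph{extension-based complete labelling}.
\end{defn}

The \emph{ternarisation} of an assignment replaces all values in $(0,1)$ by $\frac12$. A t-norm \emph{realises} a labelling if the labelling is the ternarisation of a model under that t-norm. We use three results of \cite{tang}:
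\begin{itemize}
\item[(F1)] every extension-based complete labelling is adjacent complete;
\item[(F2)] every EHSAF has a model under every continuous t-norm;
\item[(F3)] a zero-divisor-free continuous t-norm realises only adjacent complete labellings.
\end{itemize}

\begin{defn}[Selection Problems]
We consider four decision problems.
\begin{itemize}
\item \textsc{Unique}: given $\mathcal F$, does it have exactly one model under some continuous t-norm?
\item \textsc{Evidential}: given $\mathcal F$, does some zero-divisor-free continuous t-norm realise exactly its extension-based complete labellings?
\item \textsc{Robust}: given $\mathcal F$ and an adjacent complete labelling $L$, does every zero-divisor-free continuous t-norm realise $L$?
\item \textsc{Skeptical}: given $\mathcal F$ and an argument, is its skeptical value greater than $\frac12$ under some continuous t-norm?
\end{itemize}
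\end{defn}

\subsection{Recurrence Problems}

A set of integers is $\Sigma^0_1$ if it is recursively enumerable. It is $\Sigma^1_1$ if it is defined by one existential quantifier over functions $\mathbb N\to\mathbb N$, followed by an arithmetical condition. Complements of $\Sigma^1_1$ sets are $\Pi^1_1$. Hardness refers to computable many-one reductions. A $\Sigma^1_1$-hard set is not $\Pi^1_1$, and hence not arithmetical \cite{sacks}.

\begin{defn}[Affine System]
An \emph{affine system} $\mathcal S$ consists of positive integers $N$ and $m_0$, a set of \emph{marked} residues modulo $N$, and a finite set $E_r$ of pairs of positive integers for each $0\le r<N$. The \emph{successors} of $Nn+r$ are the numbers $an+b$ with $(a,b)\in E_r$. A \emph{run} is an infinite sequence $m_0,m_1,\dots$ in which each entry is followed by one of its successors. It is \emph{recurring} if infinitely many entries are marked.
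\end{defn}

The next lemma restates classical results using the standard prime-power coding \cite{minsky,conway}.

\begin{lem}\label{lem:rec}
It is $\Sigma^1_1$-hard to decide whether an affine system has a recurring run. The problem is $\Sigma^0_1$-hard on systems all of whose recurring runs are bounded.
\end{lem}

\begin{proof}
It is $\Sigma^1_1$-hard to decide whether a nondeterministic two-counter machine, started with empty counters, has a computation that visits a designated instruction infinitely often \cite{ah,hps}. Label the instructions $1,\dots,s-1$. Code instruction $i$ with counter values $c_1,c_2$ by $sg+i$, where $g=2^{c_1}3^{c_2}$. Put $N=6s$. If $g=6n+g_0$ with $0\le g_0<6$, the code is $Nn+(sg_0+i)$. Its residue determines the instruction and both zero tests. A move to instruction $i'$ multiplies $g$ by some $\lambda\in\{1,2,3,\frac12,\frac13\}$ for which $\lambda g_0$ is an integer. It is described by the pair $(\lambda N,\lambda sg_0+i')$. Mark the residues of the designated instruction.

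For the second claim, use the halting problem for deterministic two-counter machines \cite{minsky}. Let the halting instruction loop without changing the counters, and designate it.
\end{proof}

\section{One-Variable Terms and Their Frameworks}\label{sec:terms}

\subsection{Additive Notation}

\begin{defn}[Scale]
The \emph{scale} of a continuous t-norm $\otimes$ is a copy $\{\langle v\rangle\mid v\in[0,1]\}$ of the unit interval with the \emph{reversed} order, with operations
\[
\langle v\rangle+\langle v'\rangle=\langle v\otimes v'\rangle,\qquad
\psi\langle v\rangle=\langle1-v\rangle,\qquad
X\oplus Y=\psi(\psi(X)+\psi(Y)),
\]
and with constants $0=\langle1\rangle$, $1=\langle\frac12\rangle$ and $\infty=\langle0\rangle$.
\end{defn}

Thus $0$ means true, $\infty$ means false, $+$ is conjunction and $\oplus$ is disjunction. In every scale, $+$ and $\oplus$ are continuous, commutative, associative and non-decreasing, and
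\[
X\oplus Y\le\min(X,Y)\le\max(X,Y)\le X+Y.
\]
The map $\psi$ is an order-reversing involution with $\psi(1)=1$. For an integer $k\ge1$, we write $kX$ and $k\odot X$ for $k$ copies of $X$ combined by $+$ and by $\oplus$, respectively. Hence $\psi(k\odot X)=k\psi(X)$. The \emph{numeral} $k$ is the sum of $k$ copies of $1$.

The following representation is standard \cite{gww,kmp}.

\begin{lem}\label{lem:real}
Let $\psi$ be a decreasing homeomorphism of $[0,\infty]$ with $\psi\circ\psi=\mathrm{id}$ and $\psi(1)=1$. Then $[0,\infty]$, with its usual order and addition and with $\psi$, is isomorphic to the scale of a strict t-norm.
\end{lem}

\begin{proof}
The map $\gamma(X)=1/(1+X/\psi(X))$ is a decreasing homeomorphism onto $[0,1]$. It satisfies $\gamma(\psi(X))=1-\gamma(X)$ and $\gamma(1)=\frac12$. Put $v\otimes v'=\gamma(\gamma^{-1}(v)+\gamma^{-1}(v'))$.
\end{proof}

\subsection{The Framework of a Term}

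A \emph{term} is built from the variable $X$ and the constant $1$ by $+$, $\oplus$ and $\psi$. \emph{Anchored} terms are defined inductively: $X$ is anchored, $A+B$ is anchored if $A$ or $B$ is, and $A\oplus B$ is anchored if both are. An anchored term takes the value $\infty$ at $X=\infty$.

\begin{defn}\label{def:frame}
For a term $\Phi$, the EHSAF $\mathcal F(\Phi)$ has arguments $x$ and $h$, and one further argument for each node of the syntax tree of $\Phi$.
\begin{itemize}
\item The argument $h$ is attacked by $\{h\}$. Each $\psi$-node is attacked by its child.
\item Each leaf $X$ is supported by $\{x\}$, and each leaf $1$ by $\{h\}$.
\item Each $+$-node has one support, whose source consists of both children.
\item Each $\oplus$-node has two supports, one from each child.
\item The argument $x$ is supported by the root.
\end{itemize}
The prima-facie elements are $h$, the $\psi$-nodes, and all attacks and supports.
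\end{defn}

This framework has no higher-order interactions. Apart from the self-attack of $h$, every cycle passes through $x$.

\begin{lem}\label{lem:frame}
Let $\Phi$ be a term.
\begin{enumerate}
\item Under each continuous t-norm, $\|\cdot\|\mapsto\langle\|x\|\rangle$ is a bijection from the models of $\mathcal F(\Phi)$ to the fixed points of $\Phi$ in the scale.
\item Suppose that $\Phi$ is anchored and that $\Phi(0)\ne0$ in the G\"odel scale. Then $\mathcal F(\Phi)$ has exactly two adjacent complete labellings, $L_0$ and $L_{1/2}$, which label $x$ by $0$ and $\frac12$. Its only extension-based complete labelling is $L_0$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) The equations give every attack and support the value $1$, and give $\|h\|=1-\|h\|=\frac12$. They give each node the value of its subterm at $X=\langle\|x\|\rangle$. The remaining equation is $X=\Phi(X)$.

(2) In the G\"odel scale, $\{0,1,\infty\}$ is closed under all operations. Both $1$ and $\infty$ are fixed by $\Phi$, and $0$ is not. This gives the two labellings.

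Consider the set consisting of $x$ and the anchored nodes. It contains no prima-facie element, and every support of a member has a member in its source. It is therefore disjoint from $\Sup(\mathbf U)$. So $x\in\Def(E)$ and $x\notin\Acc(E)$ for every $E$. By (F1), only $L_0$ can be extension-based.

Let $E=L_0^{-1}(1)$. We check that $\Def(E)=L_0^{-1}(0)$ and $\Acc(E)=E$. This holds at $x$, and at the attacks and supports. The argument $h$ is not in $E$, so it is neither defeated nor acceptable. Now proceed from the leaves to the root. A $\psi$-node is defeated iff its child is in $E$, and acceptable iff its child is defeated. Any other node is unattacked. It is undefeated iff some support of it has only undefeated sources. It is acceptable iff some support of it has all its sources in $E$, since these lie in $\Sup(E)$ by induction. These are the rules by which $L_0$ is computed.
\end{proof}

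\begin{exmp}\label{ex:dual}
For $\Phi=X+1$, every strict t-norm leaves only the fixed point $\infty$, and so rules out the circular labelling $L_{1/2}$. Now let
\[
\Phi=\bigl(2\odot(X+1)\bigr)\oplus\bigl((2\odot X)+(2\odot1)\bigr).
\]
Since $2\odot1=\psi(2)$, every scale satisfies $(2\odot1)+(2\odot1)=\psi(2\odot2)$. Hence
\begin{equation}\label{eq:dual}
\min\bigl\{2\odot2,\ (2\odot1)+(2\odot1)\bigr\}\le1.
\end{equation}
So $\Phi(1)\le1$, and $\Phi$ has a fixed point between $0$ and $1$. Under every continuous t-norm, some model gives the circularly supported argument $x$ a value of at least $\frac12$.
\end{exmp}

\section{Self-Certifying Terms}\label{sec:cert}

\subsection{The Construction}

A \emph{literal} is a strict inequality $A<B$ between terms, and a \emph{clause} is a finite disjunction of literals. Fix an integer $M\ge8$ divisible by $4$. Fix clauses $C_1,\dots,C_J$, and list their literals as $A_i<B_i$ for $1\le i\le k$. Put
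\[
A_0=1+\psi(X+M).
\]
Choose positive integers $e$ and $d$ with
\begin{equation}\label{eq:const}
10^e\ge2(J+3),\qquad 10^{d-4}\ge(e+6)M.
\end{equation}

Given terms $V_0,\dots,V_k$, we define a term $G[V_0,\dots,V_k]$. Start from $Y=X+(M+1)$. For each $i=0,\dots,k$ in turn, perform $d+e$ times the \emph{step}
\begin{equation}\label{eq:step}
Y\ \longleftarrow\ (8\odot Y)+(M-2)+V_i+\psi(A_i).
\end{equation}
The result is $G[V_0,\dots,V_k]=10^d\odot Y$. In every scale, its value is non-decreasing in the value of each $V_i$.

\begin{defn}[Certifying Term]
Put
\[
G_*=G[A_0,\dots,A_k],\qquad B_0=1+\psi(G_*(X+M)),\qquad c=\psi(G_*(1)).
\]
Let $C_0$ be the clause with the single literal $A_0<B_0$. For $0\le j\le J$, let $G_j=G[V_0,\dots,V_k]$, where $V_i=B_i$ if the $i$th literal occurs in $C_j$, and $V_i=A_i$ otherwise. Let
\[
H_1=2\odot(X+c),\qquad H_2=(2\odot X)+(2\odot c).
\]
The \emph{tests} are $G_0,\dots,G_J,H_1,H_2$, and the \emph{certifying term} is
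\[
\Phi=G_0\oplus\dots\oplus G_J\oplus H_1\oplus H_2.
\]
\end{defn}

The definition is not circular, since $G_*$ does not involve $B_0$. The term $G_*$ and all tests are anchored, and so is $\Phi$. In the G\"odel scale every closed term equals $1$, so every test is at least $1$ and $\Phi(0)\ge1$. Thus Lemma~\ref{lem:frame}(2) applies to $\Phi$.

\subsection{Soundness under All Continuous t-Norms}

Let $X_n$ be the numeral $nM+1$, and let $\omega$ be the supremum of all numerals in the scale.

\begin{lem}[Soundness]\label{lem:sound}
In the scale of a continuous t-norm, let $I$ be an initial segment that contains $1$ and no fixed point of $\Phi$. Then:
\begin{enumerate}
\item $\omega\notin I$;
\item if $X_n\in I$, then all clauses hold at $X_n$, and $X_{n+1}\ne\infty$.
\end{enumerate}
\end{lem}

\begin{proof}
The set $I$ is an interval containing $0$, and $\Phi$ is continuous with $\Phi(0)\ge0$. So $\Phi(X)>X$ on $I$. Every test is at least $\Phi$, so every test exceeds $X$ on $I$.

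(1) By continuity, $\omega+\omega=\omega$. The interval $[\psi(\omega),\omega]$ therefore contains $1$ and is closed under $+$, $\psi$ and $\oplus$. Hence $\Phi(\omega)\le\omega$, and $\omega\notin I$.

(2) If $c\le1$, then \eqref{eq:dual} gives $H_1(1)\le1$ or $H_2(1)\le1$, which is impossible. So $c>1$, that is, $G_*(X_0)<X_0$.

Suppose inductively that $G_*(X_n)<X_n$, and let $X_n\in I$. For every $j$ we have
\[
G_j(X_n)>X_n>G_*(X_n).
\]
If $C_j$ failed at $X_n$, all its literals would satisfy $B_i\le A_i$ there. Monotonicity would then give $G_j(X_n)\le G_*(X_n)$. Hence all clauses hold at $X_n$. In particular, $C_0$ gives
\[
1+\psi(X_{n+1})<1+\psi(G_*(X_{n+1})).
\]
By monotonicity again, $G_*(X_{n+1})<X_{n+1}$, which continues the induction. Since $G_*(\infty)=\infty$, this also shows that $X_{n+1}\ne\infty$.
\end{proof}

\subsection{Completeness under Staircase t-Norms}

In this subsection, $+$ is ordinary addition on $[0,\infty]$. We design $\psi$ to be almost constant between consecutive multiples of $M$, and to drop sharply at each multiple. Put
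\[
p_n=10^{-n-2},\qquad \sigma_n=\frac{p_n}{200M}\qquad(n\ge0).
\]

\begin{defn}[Staircase]
Take real \emph{data} $\varepsilon_0,\varepsilon_1,\dots$ and positive \emph{widths} $w_1,w_2,\dots$ such that, for all $n\ge0$,
\[
|\varepsilon_n|\le\sigma_n/2,\qquad 2w_{n+1}\le p_n,\qquad w_{n+2}\le w_{n+1}/3.
\]
Put $\ell_0=2$, $\ell_n=nM+w_n$ for $n\ge1$, and $u_n=(n+1)M-w_{n+1}$ for $n\ge0$. The $n$th \emph{plateau} is $[\ell_n,u_n]$. The \emph{staircase} is the continuous function $\psi$ defined as follows.
\begin{itemize}
\item On $[1,\frac32]$, $\psi(Y)=2-Y$.
\item On the $n$th plateau, $\psi(nM+M/2)=1.005\,p_n$. The slope is $-\sigma_n-\varepsilon_n$ to the left of this point and $-\sigma_n$ to its right.
\item On each remaining interval of $[1,\infty)$, $\psi$ is linear, and $\psi(\infty)=0$.
\item On $[0,1]$, $\psi$ is the inverse of its restriction to $[1,\infty]$.
\end{itemize}
\end{defn}

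The bounds on the slopes give
\begin{equation}\label{eq:plateau}
p_n\le\psi(Y)\le1.01\,p_n\qquad(\ell_n\le Y\le u_n).
\end{equation}
So $\psi$ is strictly decreasing, and it determines a strict t-norm by Lemma~\ref{lem:real}. It equals $2-Y$ on all of $[\frac12,\frac32]$. For $n\ge1$, linear interpolation on $[nM-w_n,nM+w_n]$ gives
\begin{equation}\label{eq:drop}
\psi(nM-w_n/3)\le0.71\,p_{n-1},\qquad \psi(nM+w_n/3)\ge0.4\,p_{n-1}.
\end{equation}
If $Y$ is on the $n$th plateau, then $\psi(8\odot Y)=8\psi(Y)$ lies between $0.8\,p_{n-1}$ and $0.808\,p_{n-1}$. Consequently
\begin{equation}\label{eq:round}
nM-w_n\le8\odot Y\le nM-w_n/3\qquad(n\ge1,\ \ell_n\le Y\le u_n).
\end{equation}
Thus the operation $Y\mapsto 8\odot Y$ sends a whole plateau to just below a multiple of $M$. A very small surplus in \eqref{eq:step} then suffices to reach the next plateau.

A clause has \emph{margin} $\delta$ at $X$ if one of its literals $A<B$ satisfies $B(X)-A(X)\ge\delta$.

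\begin{lem}[Completeness]\label{lem:complete}
Let $\psi$ be a staircase. Suppose that for every $n\ge0$ and $X\in[nM,(n+1)M)$:
\begin{enumerate}
\item $A_1(X),\dots,A_k(X)\in[\frac12,\frac32]$;
\item each of $C_1,\dots,C_J$ has margin $2w_{n+1}$ at $X$.
\end{enumerate}
Then $\infty$ is the only fixed point of $\Phi$.
\end{lem}

\begin{proof}
Let $X\in[nM,(n+1)M)$. Note that $A_0(X)\in[\frac12,\frac32]$ as well. A step therefore sends $Y$ to $(8\odot Y)+M+V_i-A_i$. The starting value $X+M+1$ lies in $[\ell_{n+1},u_{n+2}]$.

\medskip\noindent\textbf{The term $G_*$.}
Here $V_i=A_i$. If $Y\le u_q$ with $q\ge1$, then by \eqref{eq:round} the next value is at most $(q+1)M-w_q/3\le u_q$. So $Y$ never exceeds $u_{n+2}$, and
\begin{equation}\label{eq:ref}
\psi(G_*(X))\ge10^dp_{n+2}.
\end{equation}
At $X=1$ this gives $c\ge10^{d-4}\ge(e+6)M$. Applying \eqref{eq:ref} at $X+M$, and using $d\ge4$, we get
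\[
B_0(X)-A_0(X)\ge10^dp_{n+3}-1.01\,p_n\ge p_n\ge2w_{n+1}.
\]
Hence $C_0$ also has margin $2w_{n+1}$ at $X$.

\medskip\noindent\textbf{The tests $G_j$.}
Suppose that $Y\ge\ell_q$ with $q\ge n+1$. By \eqref{eq:step} and \eqref{eq:round}, any step produces at least $qM-w_q+M-2\ge\ell_q$. A step with $V_i-A_i\ge2w_{n+1}$ produces at least
\[
(q+1)M-w_q+2w_{n+1}\ge\ell_{q+1}.
\]
Each $G_j$ contains at least $d+e$ steps of the second kind. Its final value of $Y$ is thus at least $\ell_{n+1+d+e}$, and
\[
\psi(G_j(X))\le10^d\cdot1.01\,p_{n+1+d+e}=1.01\,p_{n+1+e}.
\]

\medskip\noindent\textbf{The tests $H_1$ and $H_2$.}
Every finite $Y$ satisfies $2\odot Y\ge8\odot Y\ge Y-2M$. This is trivial for $Y<\ell_1$, and follows from \eqref{eq:round} and monotonicity for $\ell_q\le Y<\ell_{q+1}$. Both tests are therefore at least
\[
X+c-4M\ge(n+e+2)M\ge\ell_{n+1+e}.
\]
So $\psi(H_1(X))$ and $\psi(H_2(X))$ are also at most $1.01\,p_{n+1+e}$.

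\medskip
Summing over the $J+3$ tests and using \eqref{eq:const},
\[
\psi(\Phi(X))\le1.01\,(J+3)\,10^{-e}p_{n+1}<p_{n+1}<\psi(X).
\]
Hence $\Phi(X)>X$ for every finite $X$. Finally, $\Phi(\infty)=\infty$ because $\Phi$ is anchored.
\end{proof}

\section{Undecidability of t-Norm Selection}\label{sec:undec}

\subsection{Encoding of Affine Systems}

Fix an affine system $\mathcal S$. Let $a^*$ be the maximum of $N$ and all multipliers $a$ in the sets $E_r$, and put $M=4(a^*+2)$. We represent the number $m$ by the numeral $y_m=mM+M/4$. Define the terms
\begin{align*}
\pi_{a,b}(X)&=aX+(bM+M/4-a),\\
\rho(Y)&=\psi(Y)+\psi(Y+M/2+1)+\psi\bigl(1+\psi(Y+1)+\psi(Y+M/2)\bigr),\\
D(X)&=1+4\psi(X+M),\qquad D'(X)=1+5\psi(X+(2M-2)),
\end{align*}
and write $\rho_{a,b}=\rho(\pi_{a,b}(X))$. In every scale,
\begin{equation}\label{eq:ident}
\pi_{a,b}(X_n)=y_{an+b},\qquad \rho(\infty)=1.
\end{equation}
The inequality $\rho(y_m)>1$ will mean that $m$ is on the run. The value of $\rho(y_m)$ will measure progress towards the next marked number. The literal $D'<D$ disables a clause unless $X$ is close to some $X_n$. The clauses are:
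\begin{itemize}
\item[(K1)] $D(1)<D'(1)$;
\item[(K2)] $D'<D\ \vee\ D(X+M)<D'(X+M)$;
\item[(K3)] $1<\rho(y_{m_0})$;
\item[(K4)] $D'<D\ \vee\ \rho_{N,r}<1\ \vee\ \bigvee_{(a,b)\in E_r}\rho_{N,r}<\rho_{a,b}$, for each unmarked $r$;
\item[(K5)] $D'<D\ \vee\ \rho_{N,r}<1\ \vee\ \bigvee_{(a,b)\in E_r}1<\rho_{a,b}$, for each marked $r$.
\end{itemize}

\begin{lem}[From Clauses to Runs]\label{lem:run}
In any scale, suppose that \textup{(K1)--(K5)} hold at $X_0,\dots,X_n$. Then $D(X_n)<D'(X_n)$. If $m=Nn+r$ with $0\le r<N$ and $\rho(y_m)>1$, then $m$ has a successor $m'$ with $\rho(y_{m'})>1$. If $m$ is unmarked, we can require $\rho(y_{m'})>\rho(y_m)$.
\end{lem}

\begin{proof}
The first claim follows from (K1) and (K2) by induction. By \eqref{eq:ident}, the first two literals of the clause (K4) or (K5) for $r$ then fail at $X_n$. One of the remaining literals supplies $m'$.
\end{proof}

\begin{lem}[From Runs to Staircases]\label{lem:margin}
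Let $R$ be the set of entries of a recurring run. There are non-zero data with $\varepsilon_m>0$ exactly for $m\in R$, and numbers $\delta_n>0$, such that every staircase with these data has the following properties. For $X\in[nM,(n+1)M)$:
\begin{enumerate}
\item the left side of each literal in \textup{(K1)--(K5)} lies in $[\frac12,\frac32]$;
\item each of these clauses has margin $\delta_n$;
\item either $D(X)-D'(X)\ge0.45\,p_{n+1}$, or for all $1\le a\le a^*$ and $b\ge0$ the point $\pi_{a,b}(X)$ lies on plateau $an+b$ and $\rho_{a,b}=1+\varepsilon_{an+b}$.
\end{enumerate}
Moreover $\rho(y_m)=1+\varepsilon_m$ for all $m$, and $|\varepsilon_0|$ can be chosen arbitrarily small.
\end{lem}

\begin{proof}
\textbf{The data.} For $m\notin R$ choose any $\varepsilon_m\in[-\sigma_m/2,0)$. This covers $m=0$, since all entries of a run are positive. For marked $m\in R$ put $\varepsilon_m=\sigma_m/2$. Treat unmarked $m\in R$ by induction on the length of a shortest path within $R$ to a marked number. Choose the next number $m'$ on such a path, and put $\varepsilon_m=\min(\sigma_m,\varepsilon_{m'})/2$.

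\medskip\noindent\textbf{Reading the data.}
For $Y\ge2$ we have $\psi(Y)\le0.0101$, and therefore
\[
\rho(Y)=1+\bigl[\psi(Y)-\psi(Y+1)\bigr]-\bigl[\psi(Y+M/2)-\psi(Y+M/2+1)\bigr].
\]
Since $\pi_{a,b}(X)\ge2$ for all $X\ge0$, property (1) follows. If $|Y-y_m|\le a^*$, then $Y\in[mM+2,\,mM+M/2-2]$. The two brackets are then $\sigma_m+\varepsilon_m$ and $\sigma_m$, so $\rho(Y)=1+\varepsilon_m$.

\medskip\noindent\textbf{The literal $D'<D$.}
Put $q=n+1$ and $Z=X+M$, so that $D(X)-D'(X)=4\psi(Z)-5\psi(Z+M-2)$. Call $X$ \emph{aligned} if
\[
qM+w_q/3\le Z\le qM+2-w_{q+1}/3.
\]
If $X$ is not aligned, \eqref{eq:plateau} and \eqref{eq:drop} leave three cases.
\begin{itemize}
\item If $Z<qM+w_q/3$, then $\psi(Z)\ge4p_q$ and $\psi(Z+M-2)\le1.01\,p_q$.
\item If $qM+2-w_{q+1}/3<Z\le u_q$, then $\psi(Z)\ge p_q$ and $\psi(Z+M-2)\le0.71\,p_q$.
\item If $u_q<Z<(q+1)M$, then $\psi(Z)\ge0.4\,p_q$ and $\psi(Z+M-2)\le0.101\,p_q$.
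\end{itemize}
In each case $D(X)-D'(X)\ge0.45\,p_q$. If $X$ is aligned, then $|X-X_n|\le1$, and so $|\pi_{a,b}(X)-y_{an+b}|\le a^*$. This proves (3).

\medskip\noindent\textbf{The margins.}
Clause (K1) has margin $0.96\,p_1$ by \eqref{eq:plateau}, and (K3) has margin $\varepsilon_{m_0}$. If $X$ is not aligned, all other clauses have margin $0.45\,p_q$.

Let $X$ be aligned. Since the widths decrease by a factor of at least $3$, both $Z+M$ and $Z+2M-2$ lie on plateau $q+1$. So (K2) has margin $0.96\,p_{q+1}$. Consider (K4) or (K5), and put $m=Nn+r$. If $m\notin R$, the margin is $-\varepsilon_m$. If $m\in R$ is marked, it is $\varepsilon_{m'}$ for a successor $m'\in R$. If $m\in R$ is unmarked, it is $\varepsilon_{m'}-\varepsilon_m$ for the successor chosen above.

For fixed $n$, these are finitely many positive numbers, none of which depends on the widths. Let $\delta_n$ be their minimum.
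\end{proof}

\subsection{Unique Models and Realised Labellings}\label{sec:main}

\begin{thm}[Reduction]\label{thm:red}
From an affine system $\mathcal S$ one can compute an EHSAF $\mathcal F_{\mathcal S}$ with exactly two adjacent complete labellings $L_0$ and $L_{1/2}$, of which only $L_0$ is extension-based, such that:
\begin{enumerate}
\item if $\mathcal S$ has a recurring run, then under some strict t-norm $\mathcal F_{\mathcal S}$ has exactly one model, and its ternarisation is $L_0$;
\item otherwise $\mathcal F_{\mathcal S}$ has at least two models under every continuous t-norm, and every zero-divisor-free continuous t-norm realises $L_{1/2}$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $\Phi$ be the certifying term of (K1)--(K5), and put $\mathcal F_{\mathcal S}=\mathcal F(\Phi)$. Lemma~\ref{lem:frame} gives the claim on labellings.

(1) Take the data and the numbers $\delta_n$ from Lemma~\ref{lem:margin}. Then choose the widths so small that $2w_{n+1}\le\delta_n$ for all $n$. By Lemma~\ref{lem:complete}, $\infty$ is the only fixed point of $\Phi$. By Lemmas~\ref{lem:real} and~\ref{lem:frame}, the corresponding strict t-norm gives a unique model, and in it $\|x\|=0$. By (F3), its ternarisation is $L_0$.

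(2) Suppose that, under some continuous t-norm, $\Phi$ has no fixed point other than $\infty$. Apply Lemma~\ref{lem:sound} with $I=[0,\infty)$. It gives $\omega=\infty$. By induction, it also shows that every $X_n$ lies in $I$ and satisfies all clauses.

Starting from (K3), Lemma~\ref{lem:run} produces a run $(m_i)$ with $\rho(y_{m_i})>1$ for all $i$, along which $\rho$ strictly increases after each unmarked entry. Assume that only finitely many entries are marked. Then $\rho(y_{m_i})$ is eventually strictly increasing. So the entries are eventually distinct, and $y_{m_i}\to\omega=\infty$. By continuity and \eqref{eq:ident}, $\rho(y_{m_i})\to1$. This is impossible for an eventually increasing sequence above $1$. Hence the run is recurring.

Thus, if there is no recurring run, $\Phi$ has a fixed point other than $\infty$ in every scale. There is then a model with $\|x\|\ne0$, besides the model with $\|x\|=0$. If the t-norm is zero-divisor-free, (F3) shows that its ternarisation is $L_{1/2}$.
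\end{proof}

\begin{thm}[Main Theorem]\label{thm:main}
\textsc{Unique} and \textsc{Evidential} are $\Sigma^1_1$-complete, and \textsc{Robust} is $\Pi^1_1$-complete. The same holds when only strict t-norms are allowed. Hardness holds for frameworks that have no higher-order interactions and exactly two adjacent complete labellings, and in which all cycles except one self-attack pass through a single argument.
\end{thm}

\begin{proof}
Hardness follows from Lemma~\ref{lem:rec} and Theorem~\ref{thm:red}, with $L=L_{1/2}$ in the case of \textsc{Robust}.

For membership, \emph{code} a continuous operation on $[0,1]$ by a modulus of uniform continuity and rational approximations to its values at rational points. Being the code of a t-norm is an arithmetical condition, since the axioms need only be checked at rational arguments.

Consider an existential first-order sentence about $([0,1],\otimes,1-\cdot,<)$ with rational constants. It is a finite disjunction of statements that a finite system of conditions $f=0$ and $g>0$ is solvable in a unit cube. Here the functions $f$ and $g$ are computable from the code. Such a system is solvable iff, for some integer $j\ge1$, it is solvable with each $g>0$ replaced by $g\ge1/j$. By compactness, unsolvability of the latter system is recursively enumerable relative to the code. So the truth of existential sentences is uniformly arithmetical in the code.

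Each of the following is an existential sentence: $\otimes$ has a zero divisor; $\otimes$ is not strict; $\mathcal F$ has two distinct models; $\otimes$ realises $L$. A model always exists by (F2), and the extension-based complete labellings can be computed. Quantifying over codes gives the upper bounds.
\end{proof}

The number two is the least possible for \textsc{Robust}. If there is only one adjacent complete labelling, then (F2) and (F3) show that it is robust.

\subsection{Skeptical Acceptance}\label{sec:sk}

The preceding results distinguish zero from arbitrarily small positive values, and a staircase stores infinitely many data. Undecidability needs neither feature. Call a strict t-norm \emph{polygonal} if it has a piecewise linear generator whose graph has finitely many vertices, all rational.

\begin{thm}\label{thm:sk}
\textsc{Skeptical} is $\Sigma^0_1$-complete. In every positive instance and for every $\eta>0$, some polygonal t-norm gives the argument a skeptical value above $1-\eta$.
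\end{thm}

\begin{proof}
\textbf{Membership.} Suppose that the skeptical value exceeds $\frac12$ under $\otimes$. The same then holds under every continuous t-norm sufficiently close to $\otimes$ in the uniform norm. Otherwise, a limit of models with value at most $\frac12$ would be such a model under $\otimes$.

Strict t-norms are uniformly dense among continuous t-norms \cite{nkw,kmp}. Approximating generators uniformly shows that polygonal t-norms are dense too. They can be enumerated and are semialgebraic, so each can be tested by Tarski's algorithm \cite{tarski}. Hence the problem is $\Sigma^0_1$.

Now let a polygonal t-norm give the skeptical value $v>\frac12$. Choose a rational piecewise linear increasing homeomorphism $\gamma$ of $[0,1]$ with $\gamma(1-z)=1-\gamma(z)$ and $\gamma(v)>1-\eta$. Conjugating by $\gamma$ gives a polygonal t-norm whose models are the images of the old models under $\gamma$. This proves the second statement.

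\medskip\noindent\textbf{The reduction.}
Let $\mathcal S$ be an affine system all of whose recurring runs are bounded. Put $O(Y)=\psi(Y)+\rho(y_0)$, and add to (K1)--(K5) the clauses:
\begin{itemize}
\item[(K6)] $1<O(y_{m_0})$;
\item[(K7)] $D'<D\ \vee\ \rho_{N,r}<1\ \vee\ 1<O(\pi_{a,b}(X))$, for each $r$ and $(a,b)\in E_r$.
\end{itemize}
Let $\Phi$ be the certifying term. Attach the syntax tree of $O(X)$ to the arguments $x$ and $h$ of $\mathcal F(\Phi)$ as in Definition~\ref{def:frame}, but let its root $o$ support nothing. Models still correspond to fixed points of $\Phi$. The skeptical value of $o$ exceeds $\frac12$ iff $O(X)<1$ at every fixed point $X$. We show that some continuous t-norm achieves this iff $\mathcal S$ has a recurring run.

($\Leftarrow$) The set $R$ of entries of the run is finite. In Lemma~\ref{lem:margin}, choose $|\varepsilon_0|\le p_m/2$ for $m=m_0$ and for every successor $m$ of a member of $R$. For $Y$ on such a plateau $m$, we have $O(Y)-1=\psi(Y)+\varepsilon_0\ge p_m/2$. By Lemma~\ref{lem:margin}(3), clauses (K6) and (K7) therefore also have, on each interval $[nM,(n+1)M)$, a positive margin independent of the widths. Their left sides lie in $[\frac12,\frac32]$. For sufficiently small widths, Lemma~\ref{lem:complete} leaves only the fixed point $\infty$, and $O(\infty)=1+\varepsilon_0<1$.

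($\Rightarrow$) Let $I=\{Y\mid O(Y)\ge1\}$. Since $O$ is continuous and non-increasing, $I$ is a closed initial segment. It contains $1$ and no fixed point of $\Phi$, so Lemma~\ref{lem:sound} applies.

We build a run whose entries $m$ satisfy $\rho(y_m)>1$ and $y_m\in I$. Clauses (K3) and (K6) give this for $m_0$. Suppose that it holds for $m=Nn+r$. Since $X_n\le y_m$, all clauses hold at $X_0,\dots,X_n$. Lemma~\ref{lem:run} supplies the next entry $m'$, and (K7) gives $y_{m'}\in I$.

As $I$ is closed and $\omega\notin I$, only finitely many $m$ satisfy $y_m\in I$. So the run takes finitely many values. Since $\rho$ strictly increases after each unmarked entry, the run is recurring. Lemma~\ref{lem:rec} completes the proof.
\end{proof}

In particular, no algorithm separates the instances where some polygonal t-norm gives a skeptical value above $0.99$ from those where every continuous t-norm gives at most $0.5$.

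\subsection{Further Consequences}\label{sec:cons}

\begin{cor}[Dung Frameworks]\label{cor:dung}
For Dung frameworks with at most two attackers per argument, \textsc{Unique} is $\Sigma^1_1$-complete, \textsc{Robust} is $\Pi^1_1$-complete, and \textsc{Skeptical} is $\Sigma^0_1$-complete.
\end{cor}

\begin{proof}
Expand each $\oplus$ by its definition before applying Definition~\ref{def:frame}. Every argument $\beta$ that is not prima facie then has exactly one support, with a source $S$ of size at most two. Delete this support and make $\beta$ prima facie. For each $b\in S$, add a new prima-facie argument that is attacked by $b$ and attacks $\beta$, through prima-facie attacks. The equation $\|\beta\|=\bigotimes_{b\in S}\|b\|$ is unchanged. Models and adjacent complete labellings therefore correspond bijectively to those of the original framework, compatibly with ternarisation.
\end{proof}

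\begin{cor}[Non-Computable Choices]
Some Dung framework has a unique model under a strict t-norm, but at least two models under every continuous t-norm with a hyperarithmetical code. This includes every computable continuous t-norm.
\end{cor}

\begin{proof}
Otherwise, $\mathcal S$ would have a recurring run iff some hyperarithmetical code gave the Dung version of $\mathcal F_{\mathcal S}$ a unique model. By a theorem of Kleene \cite{sacks}, an existential quantifier over hyperarithmetical functions, applied to an arithmetical condition, defines a $\Pi^1_1$ set. This contradicts Lemma~\ref{lem:rec}.
\end{proof}

\begin{cor}[Propositional Logics]\label{cor:taut}
Interpret $\wedge$ by a strict t-norm, $\to$ by its residuum, and $\neg$ by the standard negation. The set of two-variable formulas over $\wedge,\to,\neg,\bot$ that are tautologies for at least one strict t-norm is $\Sigma^1_1$-complete.
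\end{cor}

\begin{proof}
Translate the term $\Phi$ of Theorem~\ref{thm:red} into a formula $\varphi$, reading $X,1,+,\psi$ as $x,h,\wedge,\neg$. Put $\chi=(h\leftrightarrow\neg h)\wedge(x\leftrightarrow\varphi)$. Under a strict t-norm, $\neg\chi\to\bot$ has value $1$ if $\chi$ does, and value $0$ otherwise. So $(\neg\chi\to\bot)\to\neg x$ is a tautology iff $\infty$ is the only fixed point of $\Phi$. This gives hardness.

The residuum $z$ of $v$ and $v'$ is determined by the conditions $z=1$ if $v\le v'$, and $v\otimes z=v'$ otherwise. Failure of a tautology is thus an existential sentence, and membership follows as in Theorem~\ref{thm:main}.
\end{proof}

\section{Related Work}\label{sec:rel}

\subsection{Equational and Encoded Semantics}

Gabbay \cite{gabbay} and Gabbay and Rodrigues \cite{gr} relate the solutions of the minimum and product equations to complete labellings. They observe that the product equations can miss some of these labellings. Mossakowski and Neuhaus \cite{mn} study how the choice of aggregation and influence functions affects convergence in weighted bipolar graphs. These works analyse given semantics. In our problems the framework is given and the semantics is quantified.

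\paragraph{Comparison with the ternarisation theorems}
The closest results are those of \cite{twz,tang}.
\begin{itemize}
\item \emph{Connection}: We use their equations, and the facts (F1)--(F3).
\item \emph{Difference}: Their correspondence theorems impose conditions on the t-norm and then hold for all frameworks. They do not determine which labellings of a particular framework can be removed by changing the t-norm. Theorem~\ref{thm:main} shows that no decidable criterion, and indeed no arithmetical criterion, determines this.
\end{itemize}

\subsection{Fuzzy Logics with an Involutive Negation}

Logics that combine a t-norm with an independent involution were studied by Esteva et al.\ \cite{eghn}. Gehrke, Walker and Walker \cite{gww} and Hanikov\'a and Savick\'y \cite{hs} investigate how far formulas can distinguish such pairs. Our point of view, in which the conjunction is fixed and the involution varies, comes from this literature. Montagna \cite{montagna} proved non-arithmeticity results for \emph{first-order} t-norm logics. Corollary~\ref{cor:taut} concerns propositional formulas in two variables, and Theorem~\ref{thm:main} does not use the residuum. We know of no earlier undecidability result for the selection of a t-norm.

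\subsection{Undecidable Additive Theories}

The recurrence problem is taken from \cite{hps,ah}, and the coding by affine maps from \cite{minsky,conway}. Halpern \cite{halpern} showed that Presburger arithmetic with unary predicates is $\Pi^1_1$-complete, and our use of $\rho$ as a predicate on numerals follows that idea. In those settings, comparisons and Boolean connectives belong to the language. Section~\ref{sec:cert} shows how to obtain them from the absence of a fixed point.

\section{Conclusion}\label{sec:con}

We have determined the complexity of four selection problems for continuous t-norms with the standard negation. Obtaining a unique model is $\Sigma^1_1$-complete, and obtaining a skeptical value above $\frac12$ is $\Sigma^0_1$-complete. Among zero-divisor-free t-norms, recovering exactly the extension-based labellings is $\Sigma^1_1$-complete, and recognising the labellings that survive every choice is $\Pi^1_1$-complete.

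The witnessing t-norms are designed for the purpose, and our results do not affect decidability for a fixed semialgebraic t-norm. They show that a complete selection procedure must restrict the frameworks or the available t-norms. Two natural restrictions remain open: frameworks without attacks, and t-norms that are $1$-Lipschitz.

\begin{thebibliography}{99}
\bibitem{ah} R. Alur and T. A. Henzinger. A really temporal logic. \emph{Journal of the ACM}, 41(1):181--204, 1994.
\bibitem{bhmv} M. Baaz, P. H\'ajek, F. Montagna, and H. Veith. Complexity of t-tautologies. \emph{Annals of Pure and Applied Logic}, 113:3--11, 2002.
\bibitem{cayrol} C. Cayrol, J. Fandinno, L. Fari\~nas del Cerro, and M.-C. Lagasquie-Schiex. Argumentation frameworks with recursive attacks and evidence-based supports. In \emph{Proceedings of FoIKS}, 2018.
\bibitem{conway} J. H. Conway. Unpredictable iterations. In \emph{Proceedings of the 1972 Number Theory Conference}, pages 49--52. University of Colorado, 1972.
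\bibitem{dung} P. M. Dung. On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and $n$-person games. \emph{Artificial Intelligence}, 77(2):321--357, 1995.
\bibitem{eghn} F. Esteva, L. Godo, P. H\'ajek, and M. Navara. Residuated fuzzy logics with an involutive negation. \emph{Archive for Mathematical Logic}, 39:103--124, 2000.
\bibitem{gabbay} D. M. Gabbay. Equational approach to argumentation networks. \emph{Argument and Computation}, 3(2--3):87--142, 2012.
\bibitem{gr} D. M. Gabbay and O. Rodrigues. Equilibrium states in numerical argumentation networks. arXiv:1408.6706, 2014.
\bibitem{gww} M. Gehrke, C. Walker, and E. Walker. Fuzzy logics arising from strict De Morgan systems. In \emph{Topological and Algebraic Structures in Fuzzy Sets}. Kluwer, 2003.
\bibitem{halpern} J. Y. Halpern. Presburger arithmetic with unary predicates is $\Pi^1_1$ complete. \emph{Journal of Symbolic Logic}, 56(2):637--642, 1991.
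\bibitem{hs} Z. Hanikov\'a and P. Savick\'y. Distinguishing standard SBL-algebras with involutive negations by propositional formulas. \emph{Mathematical Logic Quarterly}, 54(6):579--596, 2008.
\bibitem{hps} D. Harel, A. Pnueli, and J. Stavi. Propositional dynamic logic of nonregular programs. \emph{Journal of Computer and System Sciences}, 26(2):222--243, 1983.
\bibitem{kmp} E. P. Klement, R. Mesiar, and E. Pap. \emph{Triangular Norms}. Kluwer, 2000.
\bibitem{minsky} M. L. Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.
\bibitem{montagna} F. Montagna. Three complexity problems in quantified fuzzy logic. \emph{Studia Logica}, 68:143--152, 2001.
\bibitem{mn} T. Mossakowski and F. Neuhaus. Modular semantics and characteristics for bipolar weighted argumentation graphs. arXiv:1807.06685, 2018.
\bibitem{nkw} H. T. Nguyen, V. Kreinovich, and P. Wojciechowski. Strict Archimedean t-norms and t-conorms as universal approximators. \emph{International Journal of Approximate Reasoning}, 18:239--249, 1998.
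\bibitem{oren} N. Oren and T. J. Norman. Semantics for evidence-based argumentation. In \emph{Proceedings of COMMA}, 2008.
\bibitem{sacks} G. E. Sacks. \emph{Higher Recursion Theory}. Springer, 1990.
\bibitem{tang} S. Tang. Evidential-based higher-order set argumentation framework. arXiv:2608.27824, 2026.
\bibitem{twz} S. Tang, J. Wu, and N. Zhou. Encoding argumentation frameworks to propositional logic systems. arXiv:2503.07351, 2025.
\bibitem{tarski} A. Tarski. \emph{A Decision Method for Elementary Algebra and Geometry}. University of California Press, 1951.
\end{thebibliography}

\end{document}
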